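# The Price of Arbitrary Noise in Causal Discovery with Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

NoGAM recognizes the leaves of an additive noise model by checking whether an entry of the score is a function of the corresponding regression residual. This criterion needs no knowledge of the noise law. We ask what that generality costs when the noise is in fact Gaussian. If every mechanism has curvature at least $\epsilon$ in each argument, the Gaussian criterion of SCORE separates leaves from non-leaves by at least a constant times $\epsilon^2$. We prove that, on $d$ variables, the worst-case separation for NoGAM has exact order $\epsilon^{2^d}$. The exponent drops to $4$ for causal additive models and for triangle-free graphs. If a source may be non-Gaussian, the worst case becomes $\exp(-\Theta(\epsilon^{-2}))$, already for two variables. The reciprocals of these rates are lower bounds on the sample size of any procedure that finds a variable with an independent residual.

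## 1 Introduction

Nonlinear additive noise models make the direction of causal relations identifiable from observations (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). Several algorithms order the variables of such a model by repeatedly removing a leaf. SCORE (Rolland et al., 2022) assumes Gaussian noise and looks for a constant diagonal entry in the Hessian of the log-density. A wrong Gaussian assumption can invert edges (Schultheiss and Bühlmann, 2023; Montagna et al., 2023). RESIT (Peters et al., 2014) avoids the assumption by testing residuals for independence, and NoGAM (Montagna et al., 2023) avoids it by predicting the score from the residuals.

Montagna et al. (2023, 2025) show that the prediction error of NoGAM is zero at leaves and positive elsewhere, but do not bound its size. For SCORE, Zhu et al. (2023) bound the corresponding margin by the curvature of the mechanisms. For unknown noise, Kpotufe et al. (2014) study consistency, Nowzohour and Bühlmann (2016) simulate the approach to the linear Gaussian case, and Kang et al. (2026) prove finite sample guarantees for a Fisher information criterion under an assumed ordering margin. We know of no earlier bound on the margin of NoGAM in terms of the mechanisms.

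In the experiments of Montagna et al. (2023), NoGAM and SCORE perform similarly on Gaussian data, which suggests that dropping the assumption is free. We show that in the worst case it is very expensive. The table gives the smallest value of each statistic at a non-leaf, over smooth models whose edges all have curvature at least $\epsilon$, as $\epsilon\to0$.

| Model on $d$ variables | SCORE | NoGAM (this paper) |
|---|---|---|
| Gaussian noise | $\gtrsim\epsilon^2$ | $\Theta(\epsilon^{2^d})$ |
| Gaussian noise, with additive mechanisms or no triangles | $\gtrsim\epsilon^2$ | $\Theta(\epsilon^4)$ |
| Gaussian noise except at sources | $\gtrsim\epsilon^2$ | $\exp(-\Theta(\epsilon^{-2}))$ |

Section 2 defines the problem. Section 3 presents models in which a source is almost indistinguishable from a leaf. Section 4 shows that these models are the worst possible. The remaining proofs are in the appendices.

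## 2 Background knowledge

**Model definition.** An additive noise model (ANM) on a directed acyclic graph is
$$X_k=f_k(\mathrm{PA}_k)+N_k,\qquad k=1,\dots,d,$$
with independent noise terms of densities proportional to $e^{-U_k}$. We write $\mathrm{CH}_k$ for the children of $k$, $p$ for the joint density and $s_k=\partial_k\log p$ for the score. With $\eta_k=x_k-f_k$,
$$s_k=-U_k'(\eta_k)-\sum_{l\in \mathrm{CH}_k}U_l'(\eta_l)\,\partial_k\eta_l. \tag{1}$$
A *last child* of $i$ is one that follows all other children of $i$ in some topological ordering. The *curvature* of an edge $i\to j$ is
$$\epsilon_{ij}=\big(\mathbf E[(\partial_i^2f_j)^2]\big)^{1/2}.$$

**Regularity assumptions.** Fix positive numbers $B=(B_0,B_1,\dots)$. A model is *regular* if all $f_k,U_k$ are smooth and
$$|f_k(0)|\le B_0,\qquad |\partial^\beta f_k|\le B_{|\beta|}\quad(|\beta|\ge1),$$
$$U_k'(0)=0,\qquad U_k''\ge 1/B_0,\qquad |U_k^{(r)}|\le B_r\quad(r\ge2).$$
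Gaussian noise has $U_k(r)=r^2/(2\sigma_k^2)$. The positive constants $c,C$ in our results depend only on $d$ and $B$.

**Leaf criteria.** Let $R_i=X_i-\mathbf E[X_i\mid \mathbf X_{\setminus i}]$. NoGAM selects the node minimizing an estimate of the *margin*
$$\Delta_i=\mathbf E\big[(s_i-\mathbf E[s_i\mid R_i])^2\big].$$
For an arbitrary law, we call $X_i$ an *additive leaf* if it equals a function of $\mathbf X_{\setminus i}$ plus noise independent of $\mathbf X_{\setminus i}$. For smooth positive densities with finite means, this is equivalent to $s_i$ being a function of $R_i$, as one sees by integrating in $x_i$. Thus NoGAM and RESIT both search for additive leaves.

SCORE uses $\operatorname{Var}[\partial_is_i]$, which vanishes at a leaf with Gaussian noise. Suppose $j$ is a last child of $i$ and $N_j$ is Gaussian. By (1), $\partial_is_i$ is $\sigma_j^{-2}N_j\partial_i^2f_j$ plus a function of the variables preceding $j$. This gives the bound of Zhu et al. (2023, Lemma 1):
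$$\operatorname{Var}[\partial_is_i]\ge\epsilon_{ij}^2/\sigma_j^2 .$$

**Problem definition.** How small can $\Delta_i$ be at a non-leaf, in a regular model whose edges all have curvature at least $\epsilon$?

## 3 Limitations of the residual criterion

**Theorem 1.** *In each of the following cases there is a choice of $B$ such that, for all small $\epsilon>0$, there is a regular model $P$ on the complete graph with ordering $X_1,\dots,X_d$, with all edge curvatures in $[\epsilon,C\epsilon]$, and with $\Delta_1\le\omega(\epsilon)$.*

*(a) Any $d\ge2$, all noise terms standard Gaussian, and $\omega(\epsilon)=C\epsilon^{2^d}$.*

*(b) $d=2$, $N_2$ standard Gaussian, and $\omega(\epsilon)=Ce^{-c/\epsilon^2}$.*

*Moreover, there is a law $Q$ with $\mathrm{KL}(P\|Q)\le\omega(\epsilon)$ under which $X_1$ is an additive leaf and $X_d$ is not.*

**Corollary 2.** *A procedure that returns an additive leaf with probability at least $2/3$, under both $P$ and $Q$, needs at least $2/(9\omega(\epsilon))$ independent observations.*

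For $d=2$, the law $Q$ is an ANM with graph $X_2\to X_1$ that admits no ANM in the other direction. The corollary then applies to every algorithm for orienting identifiable ANMs. The proofs are in Appendix D. The next example shows the idea.

**Example 1.** Put $t=1-e^{-x}$. For $H,\lambda>0$, a density in $x$ proportional to $\exp(-Hx+\lambda t)$ is of log-gamma type, and changing $\lambda$ only translates it (Ferguson, 1962). A source therefore looks like a leaf if the joint log-density has approximately this form in $x$, with the other variables entering only through $\lambda$.

Write the remaining variables as $y_1,y_2,\dots$. With one child and mechanism $t/\sqrt2$, Taylor expansion gives
$$x^2+(y_1-t/\sqrt2)^2=3x-(3+\sqrt2y_1)t+y_1^2+O(x^4).$$
The cubic terms cancel because the squared slope is $1/2$. That is, the cause explains one third of the variance of the effect in the linear limit.

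With two children we use
$$x^2+\tfrac18\big(t^2+\tfrac{14}9t\big)^2+\tfrac{253}{324}t^2=\tfrac{25}6(x-t)+O(x^6)$$
and, near the origin, the mechanisms
$$F_1=\tfrac1{\sqrt8}\big(t^2+\tfrac{14}9t\big),\qquad F_2=y_1^2+t\sqrt{\tfrac{253}{324}+\tfrac{y_1}{\sqrt2}}.$$
The square $(y_1-F_1)^2$ contains a term in $y_1t^2$, which would reveal that the source is not a leaf. The second child observes $y_1$ and cancels this term.

Magnifying a neighborhood of the origin by $1/\epsilon$ gives curvatures of order $\epsilon$. The two remainders become score errors of order $\epsilon^2$ and $\epsilon^4$, and hence margins of order $\epsilon^4$ and $\epsilon^8$. Each further child doubles the exponent.

## 4 The margin of a non-leaf node

Hoyer et al. (2009) and Zhang and Hyvärinen (2009) prove identifiability by differentiating an exact identity. We only have an approximate identity, and differentiation does not preserve smallness in $L^2$. We therefore use a weaker notion of smallness that it does preserve.

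### 4.1 Negligible functions

Fix a graph, a node $i$ and a last child $j$. Consider all regular models on this graph with $N_j$ Gaussian. Write a point as $v=(x,y)$, where $x$ is the $i$-th coordinate. Let $s=s_i$, $\Delta=\Delta_i$ and $\mathbf E_y=\mathbf E[\,\cdot\mid \mathbf X_{\setminus i}=y]$. Primes denote $\partial_x$.

In this section and in Appendices A and B, a *function* means a family of smooth functions on $\mathbb R^d$, one for each model. It is *tame* if each of its derivatives, including the one of order zero, is bounded by a polynomial that does not depend on the model. Tame functions form a ring $\mathcal T$ containing all $\eta_k$ and $s_k$.

A tame $\varphi$ is *negligible*, written $\varphi\equiv0$, if for every tame $\chi$ there is a constant $C_{\chi,\varphi}$ such that
$$|\mathbf E[\chi\varphi]|\le C_{\chi,\varphi}\sqrt\Delta\qquad\text{in every model.}$$

**Lemma 3.** *The operator $\mathbf E_y$ preserves $\mathcal T$, and $1/\mathbf E_ys'$ is tame. Negligible functions form an ideal that is closed under $\mathbf E_y$ and under all partial derivatives.*

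The proof is in Appendix A.

### 4.2 A differential equation for the score

Let $g=\mathbf E_yx$ and $g_k=\partial_kg$. For $k\ne i$, the vector field
$$V_k=\partial_k+g_k\partial_x$$
is divergence free, commutes with $\partial_x$ and annihilates $R_i=x-g(y)$.

Given a tame $\chi$, the function $\psi=V_k(\chi p)/p$ is tame. Integration by parts gives $\mathbf E[\psi\,\zeta(R_i)]=0$ for all $\zeta\in C_c^\infty(\mathbb R)$, so $\mathbf E[\psi\mid R_i]=0$. Consequently
$$|\mathbf E[\chi V_ks]|=|\mathbf E[\psi s]|=\big|\mathbf E[\psi\,(s-\mathbf E[s\mid R_i])]\big|\le\|\psi\|_2\sqrt\Delta .$$
We have shown that
$$V_ks\equiv0\qquad(k\ne i). \tag{2}$$

Now put $w=g_j$ and $u=\partial_js$. Since $j$ is a last child with Gaussian noise, (1) gives $u=f_j'/\sigma_j^2$, so $\partial_ju=0$. Equation (2) for $k=j$, together with its derivatives in $x$ and $x_j$, reads
$$u\equiv-ws',\qquad u'\equiv-ws'',\qquad (\partial_jw)s'+wu'\equiv0. \tag{3}$$
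Hence $w^2s''\equiv(\partial_jw)s'$. Applying $\mathbf E_y$ gives $\partial_jw\equiv\kappa w^2$, where
$$\kappa(y)=\mathbf E_ys''/\mathbf E_ys'$$
is tame. Therefore
$$\boxed{\,w^2(s''-\kappa s')\equiv0\,}. \tag{4}$$

### 4.3 Bounding the margin

Equation (4) says that, where $w$ is not small, the score is nearly an affine function of $e^{\kappa x}$. Solving (1) backwards along the graph makes each $\eta_k$ nearly a polynomial in $e^{\kappa x}$, and the degree at most doubles at each step. But $\eta_i$ is linear in $x$, which forces $\kappa$ to be small. Appendix B makes this argument precise and proves the following result.

**Theorem 4.** *Consider a regular model, a node $i$ and a last child $j$ with $\epsilon_{ij}>0$.*

*(a) Suppose all noise terms are Gaussian, and every directed path contained in $\mathrm{CH}_i$ has at most $\ell$ nodes. Then*
$$\boxed{\,\Delta_i\ge c\,\epsilon_{ij}^{\,2^{\ell+1}}\,}.$$
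*If each mechanism is a sum of univariate functions, the bound holds with $\ell=1$ on every graph.*

*(b) If only $N_j$ is assumed Gaussian, then $\Delta_i\ge\exp(-C/\epsilon_{ij}^2)$.*

**Discussion.** We always have $\ell\le d-1$, and we can take $\ell=1$ when the skeleton has no triangles. Theorems 1 and 4 therefore give all three rates in the introduction, since the bivariate examples extend to any $d$ by adding isolated nodes. In particular, the causal additive models of Bühlmann et al. (2014) cannot exhibit the doubling. It requires interactions between a node and its children inside the mechanisms of later children. The repeated squaring resembles classical examples with exponentially large Łojasiewicz exponents (see Kollár, 1999).

Removing a leaf preserves regularity and the remaining curvatures. So NoGAM returns a correct ordering whenever, at each iteration, all margins are estimated with error less than half the smallest bound given by Theorem 4.

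## 5 Conclusion

We determined the worst-case margin of the NoGAM criterion on smooth Gaussian ANMs. For fixed $d$ it has order $\epsilon^{2^d}$, and one non-Gaussian source can make it exponentially small in $\epsilon^{-2}$. The extremal models are equally close, in relative entropy, to laws in which the source is an additive leaf. A better score estimator or independence test therefore cannot remove the difficulty.

These are worst-case results, and they are compatible with good performance on randomly drawn mechanisms. We have not constructed estimators attaining the sample sizes of Corollary 2. For $d\ge3$ we do not claim that $Q$ is an ANM on all variables, so the corollary concerns the search for an additive leaf and does not cover methods that fit the whole graph jointly.

## References

- N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
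- P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.*, 2014.
- T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.*, 1962.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- B. Kang, D. Lee, E. Song and G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
- J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 1999.
- S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.
- F. Montagna, N. Noceti, L. Rosasco, K. Zhang and F. Locatello. Causal discovery with score matching on additive models with arbitrary noise. *CLeaR*, 2023.
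- F. Montagna, P. M. Faller, P. Blöbaum, E. Kirschbaum and F. Locatello. Score matching through the roof: linear, nonlinear, and latent variables causal discovery. *CLeaR*, 2025.
- C. Nowzohour and P. Bühlmann. Score-based causal learning in additive noise models. *Statistics*, 2016.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. *J. Causal Inference*, 2023.
- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Z. Zhu, F. Locatello and V. Cevher. Sample complexity bounds for score-matching: causal discovery and generative modeling. *NeurIPS*, 2023.

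## Appendix A. Proof of Lemma 3

Induction along a topological ordering shows that $1+|v|$ and $1+|\eta(v)|$ are comparable, uniformly over regular models. Hence
$$C^{-1}e^{-C|v|^2}\le p(v)\le Ce^{-c|v|^2}. \tag{5}$$
The conditional density of $x$ is therefore at most $Ce^{C|y|^2-cx^2}$. Splitting its integral at a large multiple of $1+|y|$ gives $\mathbf E_y|x|^r\le C_r(1+|y|)^r$. So $\mathbf E_y\varphi$ has uniform polynomial growth whenever $\varphi$ is tame. The same holds for all its derivatives, by induction using
$$\partial_k\mathbf E_y\varphi=\mathbf E_y\partial_k\varphi+\mathbf E_y[\varphi s_k]-\mathbf E_y\varphi\,\mathbf E_ys_k\qquad(k\ne i).$$
Bound (5) justifies this differentiation and all our integrations by parts.

Next, $-\mathbf E_ys'=\mathbf E_ys^2$ and $\mathbf E_y[(x-g)s]=-1$. Cauchy–Schwarz gives $|1/\mathbf E_ys'|\le\mathbf E_y(x-g)^2$. The quotient rule now shows that $1/\mathbf E_ys'$ is tame.

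Negligible functions form an ideal by definition. The two closure properties follow from
$$\mathbf E[\chi\,\partial_k\varphi]=-\mathbf E[(\partial_k\chi+s_k\chi)\varphi],\qquad \mathbf E[\chi\,\mathbf E_y\varphi]=\mathbf E[\varphi\,\mathbf E_y\chi].\qquad\blacksquare$$

## Appendix B. Proof of Theorem 4

There are finitely many choices of the graph and of $i,j$, so we may fix them as in Section 4.

### Part (a)

**Freezing $\kappa$.** We need to differentiate in $y$ without differentiating $\kappa$. Introduce an indeterminate $\tau$, and let derivatives act on $\mathcal T[\tau]$ coefficientwise. Define
$$\mathcal Z=\big\{\varphi\in\mathcal T[\tau]:\ w^2\,(\partial^\beta\varphi)\big|_{\tau=\kappa}\equiv0\ \text{ for all }\beta\big\}.$$
This is an ideal, it is closed under derivatives, and it contains all polynomials with negligible coefficients.

We claim that $S=s''-\tau s'$ belongs to $\mathcal Z$. Since $w$ and $\kappa$ do not depend on $x$, differentiating (4) verifies the defining condition for each $\partial_x^rS$. For $k\ne i$, (2) shows that
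$$\partial_k\partial_x^rS+g_k\partial_x^{r+1}S=\partial_x^r V_kS$$
has negligible coefficients. By induction, every $\partial^\beta S$ is a finite $\mathcal T$-linear combination of the $\partial_x^rS$, plus a polynomial with negligible coefficients. This proves the claim.

**A notion of degree.** Put $\Pi_{-1}=\mathrm{id}$ and, for $q\ge0$,
$$\Pi_q=\prod_{a=0}^q(\partial_x-a\tau),\qquad \mathcal F_q=\{\varphi\in\mathcal T:\Pi_q\varphi\in\mathcal Z\}.$$
The spaces $\mathcal F_q$ increase with $q$ and are closed under derivatives. Tame functions that do not depend on $x$ lie in $\mathcal F_0$. The Leibniz rule and Vandermonde's identity for falling factorials give
$$\Pi_q(\varphi\psi)=\sum_{a=0}^{q+1}\binom{q+1}{a}\,\Pi_{a-1}\varphi\;\Pi_{q-a}\psi .$$
If $q=q_1+q_2$, every term has $a-1\ge q_1$ or $q-a\ge q_2$. Thus $\mathcal F_{q_1}\mathcal F_{q_2}\subseteq\mathcal F_{q_1+q_2}$.

Every score entry lies in $\mathcal F_1$. Indeed, $\Pi_1s_i=S$. For $k\ne i$, equation (2) shows that $\Pi_1s_k=(\partial_x-\tau)\partial_ks$ equals $-g_kS$ up to negligible coefficients.

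**Moving backwards along the graph.** For Gaussian noise, (1) becomes
$$\eta_k=-\sigma_k^2\Big(s_k+\sum_{l\in\mathrm{CH}_k}\sigma_l^{-2}\eta_l\,\partial_k\eta_l\Big). \tag{6}$$
For $k\in\mathrm{CH}_i$, let $h(k)$ be the largest number of nodes on a directed path in $\mathrm{CH}_i$ starting at $k$. We show by induction on $h(k)$ that $\eta_k\in\mathcal F_{2^{h(k)-1}}$.

Consider a term $l$ in (6). By acyclicity, $l\neq i$. If $l\notin\mathrm{CH}_i$, the term does not depend on $x$. Otherwise $h(l)<h(k)$, and the term lies in $\mathcal F_{2^{h(l)}}\subseteq\mathcal F_{2^{h(k)-1}}$. Since $s_k\in\mathcal F_1$, the induction is complete. Applying (6) to $k=i$ now gives
$$\eta_i\in\mathcal F_D,\qquad D=2^\ell .$$

If the mechanisms are additive, then $\partial_k\eta_l\in\mathcal F_0$ for all $k\ne i$. The same induction gives $\eta_k\in\mathcal F_1$ for every child $k$, so we may take $D=2$.

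**Conclusion.** Since $\eta_i'=1$ and $D$ is even, $\Pi_D\eta_i=D!\,\tau^D$. Hence $w^2\kappa^D\equiv0$. By (3), (4) and $D\ge2$,
$$(u')^D\equiv w^D(s'')^D\equiv w^D\kappa^D(s')^D\equiv0 .$$
Test against $\chi=1$ and apply Jensen's inequality:
$$(\epsilon_{ij}/\sigma_j^2)^D\le\mathbf E[(u')^D]\le C\sqrt\Delta .$$
Squaring proves (a).

### Part (b)

Let $z=u^2$. By regularity, $z$ and $z''$ are uniformly bounded. Equations (3) and (4) give $z'\equiv2\kappa z$ and $(u')^2\equiv\kappa^2z$. Therefore
$$z''\equiv4(u')^2,\qquad z''''=16\kappa^4z+\rho\ge\rho,$$
for a negligible $\rho$. Testing $\rho$ against itself gives $\mathbf E|\rho|\le C\Delta^{1/4}$.

For $L\ge1$ and fixed $y$, Taylor's formula reads
$$z(x+L)+z(x-L)-2z(x)=L^2z''(x)+\tfrac16\int_{-L}^L(L-|a|)^3z''''(x+a)\,da .$$
It follows that
$$z''(x,y)\le CL^{-2}+L\int_{-L}^L|\rho(x+a,y)|\,da .$$
Integrate this against $p$ over $|v|\le L$. There, (5) gives $p(x,y)\le e^{CL^2}p(x+a,y)$ for $|a|\le L$. The complement has probability at most $CL^{-2}$. Since $\Delta\le C$, we obtain
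$$\epsilon_{ij}^2\le C_1L^{-2}+e^{C_2L^2}\Delta^{1/4}.$$
Choose $L^2=1+2C_1/\epsilon_{ij}^2$. Then $\Delta\ge(\epsilon_{ij}^2/2)^4e^{-4C_2L^2}$. This implies (b), because $\epsilon_{ij}\le B_2$. $\blacksquare$

## Appendix C. A sum of squares with halving degrees

Let $m\ge1$, $D=2^m$, $H_r=\sum_{a=1}^r1/a$ and $H=H_D$. Define
$$c_r=\frac{2(H-H_{r-1})}{r},\qquad W(t)=\sum_{r=2}^Dc_rt^r .$$
For $x=-\log(1-t)$ we have $x^2=\sum_{r\ge2}2H_{r-1}t^r/r$. Since $c_{D+1}=0$,
$$x^2+W(t)=2H(x-t)+O(x^{D+2}), \tag{7}$$
with a remainder that is analytic near zero. The children will have to supply $W$.

**Lemma 5.** *We can write $W=\sum_{k=1}^mA_k^2$, where $A_k$ is a polynomial of degree $2^{m-k}$ with positive leading coefficient, $A_k(0)=0$, and $A_k''(0)\ne A_k'(0)$.*

**Proof.** Let $\mathcal S$ be the set of transforms
$$G(t)=\int\frac{\mu(d\xi)}{t-\xi}$$
of nonzero finite positive measures supported in some interval $[1,M]$. By the Nevanlinna representation and Stieltjes inversion (Akhiezer, 1965, Chapter 3), these are exactly the functions that are holomorphic off such an interval, are real on the rest of the real line, map the upper half-plane into the lower one, and for which $tG(t)$ has a positive limit at infinity.

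The set $\mathcal S$ is closed under geometric means. Indeed, off a common interval $[1,M]$ the ratio $G_2/G_1$ avoids $(-\infty,0]$. So $G_1\sqrt{G_2/G_1}$ is holomorphic there, and its argument is the mean of the two arguments.

Call a polynomial *$K$-admissible* if it is divisible by $t^2$ and equals $t^{2K+2}G^2+O(t)$ at infinity for some $G\in\mathcal S$.

*Step 1: $W$ is $(D/2)$-admissible.* Substituting $\xi=1/a$ and using $\int_0^1a^{r-1}\log(1-a)\,da=-H_r/r$ gives
$$c_r=2\int_1^\infty\xi^{-r-1}\big(H+\log(\xi-1)\big)\,d\xi .$$
Put $\xi_0=1+e^{-H}$. The measure
$$\nu(d\xi)=2\xi^{-D-2}\,\frac{H+\log(\xi-1)}{\xi-\xi_0}\,d\xi$$
on $(1,\infty)$ is positive and has finite moments up to order $D+1$. It satisfies
$$\int\xi^a(\xi-\xi_0)\,d\nu=c_{D+1-a}\qquad(0\le a\le D-1).$$
Gaussian quadrature replaces $\nu$ by a positive measure with $D/2+1$ atoms in $(1,\infty)$ and the same moments up to order $D+1$. Make this replacement, and let $G_0$ be the transform of $\nu$ and $|\nu|$ its mass. The mean of $\nu/|\nu|$ is $\xi_0$, since $c_{D+1}=0$. So the rational function
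$$G_1=t-\xi_0-|\nu|/G_0$$
vanishes at infinity. Its poles are the simple zeros of $G_0$, one between each pair of consecutive atoms, and its residues $-|\nu|/G_0'$ are positive. Thus $G_1\in\mathcal S$. Finally,
$$t^{D+2}G_0G_1=t^{D+2}\int\frac{\xi-\xi_0}{t-\xi}\,d\nu=W+O(t),$$
so we can take $G=\sqrt{G_0G_1}$.

*Step 2: removing one square.* Let $T$ be $K$-admissible, with transform $G$ and measure $\mu$. Expand
$$t^{K+1}G=\sum_{a\le K}b_at^a,\qquad b_a=\int\xi^{K-a}\,d\mu .$$
Set $A=\sum_{a=1}^Kb_at^a$. Then $t^{K+1}G=A+t\widetilde G$, where $\widetilde G\in\mathcal S$ is the transform of $\xi^K\mu(d\xi)$. Hence
$$T-A^2=2t^{K+2}G\widetilde G+O(t).$$
This polynomial is divisible by $t^2$. It is $(K/2)$-admissible if $K$ is even, and it is zero if $K=1$. Iterating from $W$ gives the decomposition.

*Step 3: $A''(0)\ne A'(0)$.* This is clear for $K=1$. For $K\ge2$ we show that $b_1<2b_2$.

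Let $c_r^{(K)}$ be the coefficients of the $K$-admissible polynomial in the iteration, so that
$$c_r^{(K)}=\sum_{a=r-K}^Kb_ab_{r-a}\qquad(r\ge2).$$
The sequence $b_a$ is positive, nonincreasing and log-convex. For $K\ge4$, subtracting $A^2$ removes $2b_1b_2$ from $c_3^{(K)}$ and $b_2^2+2b_1b_3$ from $c_4^{(K)}$. The latter amount is at most $3b_1b_2$. By log-convexity, it also consists of the three smallest of the $2K-3$ terms of $c_4^{(K)}$.

Consequently, when $K$ is halved, $c_3^{(K)}-\frac23c_4^{(K)}$ does not increase and $c_4^{(K)}/(1-\frac3{2K})$ does not decrease. Comparison with $K=D/2$ gives
$$\frac{c_3^{(K)}}{c_4^{(K)}}\le\frac23+\frac{\theta_D}{1-3/(2K)},$$
where
$$\theta_D=\Big(\frac{c_3}{c_4}-\frac23\Big)\Big(1-\frac3D\Big)=\Big(\frac23+\frac4{9(H_D-H_3)}\Big)\Big(1-\frac3D\Big).$$
We have $\theta_D<5/6$. For $D=4,8,16,32$, use $H_D-H_3\ge\frac14,\frac45,\frac32,2$ respectively. For $D\ge64$, use $H_D-H_3>\frac83$. The ratio $c_3^{(K)}/c_4^{(K)}$ is therefore less than $4$ for $K=2$, and less than $2$ for $K\ge4$.

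Suppose that $b_1\ge2b_2$. For $K=2$ the ratio equals $2b_1/b_2\ge4$, a contradiction. For $K\ge4$, log-convexity gives $b_{a-1}\ge2b_a$ for all $a\le2$. Then
$$c_3^{(K)}=2\sum_{a=2}^Kb_ab_{3-a}\ge4\sum_{a=2}^Kb_ab_{4-a}\ge2c_4^{(K)},$$
again a contradiction. $\blacksquare$

## Appendix D. Proofs of Theorem 1 and Corollary 2

Put $m=d-1$, $v=(x,y_1,\dots,y_m)$ and $t=1-e^{-x}$. We first construct, near the origin, a function
$$\Phi(v)=\Psi(x)+\tfrac12\sum_{k=1}^m\big(y_k-F_k(x,y_{<k})\big)^2$$
such that
$$\partial_x\Phi=H\big(1-e^{-(x-\gamma(y))}\big)+\rho(x),\qquad \gamma(0)=0,\qquad \partial_{y_m}\gamma(0)\ne0. \tag{8}$$
Each $F_k$ will vanish at the origin and have a nonzero second derivative there in each of its arguments.

**Local construction for (a).** Take $\Psi=x^2/2$, and take $D,H,W,A_k$ from Appendix C. Let $K_k=2^{m-k}$ and $W_0=W$.

Suppose $W_{k-1}(t;y_{<k})$ is a polynomial in $t$ of degree $2K_k$, with coefficients analytic near $y_{<k}=0$, where it equals $\sum_{l\ge k}A_l^2$. Its leading coefficient is positive near that point. Expand its positive square root at $t=+\infty$, and let $A_k(t;y_{<k})$ collect the terms with positive powers of $t$. Then $W_{k-1}-A_k(t;y_{<k})^2$ has degree at most $K_k$. Also $A_k(t;0)=A_k(t)$, because $\sum_{l>k}A_l^2$ has degree at most $K_k$. Define
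$$F_k=A_k(t;y_{<k})+\sum_{l<k}y_l^2,\qquad W_k=W_{k-1}-(y_k-F_k)^2 .$$
The polynomial $W_k$ has degree at most $K_k$ and equals $\sum_{l>k}A_l^2$ at $y=0$, so the recursion continues.

It ends with $W_m=\lambda_0(y)+\lambda(y)t$, where $\lambda(0)=0$ and $\partial_{y_m}\lambda(0)=2A_m'(0)>0$. Since $2\Phi=x^2+W-W_m$, equation (7) gives (8) with
$$\gamma=\log\big(1+\lambda/(2H)\big),\qquad \rho=O(|x|^{D+1}).$$
At the origin, $\partial_x^2F_k=A_k''(0)-A_k'(0)\ne0$, and $\partial_{y_l}^2F_k=2$ for $l<k$.

**Local construction for (b).** Take $F_1=t$ and $\Psi=2(x-t)-t^2/2$. Then $\Psi'(0)=0$, $\Psi''(0)=1$ and $F_1''(0)=-1$. Equation (8) holds with
$$H=2,\qquad\gamma=\log(1+y_1/2),\qquad\rho=0.$$
This local solution appears in the proof of Lemma 6 of Zhang and Hyvärinen (2009), where it is discarded because $e^{-\Psi}$ is not integrable. We use it only near the origin.

**The model $P$.** Without changing them near the origin, extend $F_k$ and $\gamma$ to smooth compactly supported functions of their arguments. In case (b), extend $\Psi$ smoothly so that $\frac12\le\Psi''\le2$, with $\Psi''=1$ outside a compact set. Choose a smooth $\phi$ with $\phi'(r)=H(1-e^{-r})$ near zero and $1/L\le\phi''\le L$ everywhere, for some constant $L$.

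The function $\mathcal E(v)=\partial_x\Phi-\phi'(x-\gamma(y))$ grows at most linearly. By (8), for all $v$,
$$|\mathcal E(v)|\le C|v|^{D+1}\ \text{ in (a)},\qquad |\mathcal E(v)|\le C|v|\,\mathbf 1_{\{|v|>c\}}\ \text{ in (b)}. \tag{9}$$

For $0<\delta\le1$, let $P$ have density proportional to $\exp(-\delta^{-2}\Phi(\delta v))$. It is an ANM with mechanisms $\delta^{-1}F_k(\delta\,\cdot)$, source potential $\delta^{-2}\Psi(\delta\,\cdot)$, and standard Gaussian noise at the other nodes. It is regular, with $B$ independent of $\delta$.

By (5), $\delta\mathbf X\to0$ in probability as $\delta\to0$. Hence each edge curvature divided by $\delta$ converges to the absolute value of the corresponding second derivative of $F_k$ at the origin, which is positive. Taking $\delta$ to be a large fixed multiple of $\epsilon$ puts all curvatures in $[\epsilon,C\epsilon]$ for small $\epsilon$.

**The law $Q$ and the margin.** Put $Y=\mathbf X_{\setminus1}$, $U(r)=\delta^{-2}\phi(\delta r)$ and $\tilde g(y)=\delta^{-1}\gamma(\delta y)$. Under $Q$, give $Y$ the same law as under $P$ and set $X_1=\tilde g(Y)+Z$, where $Z$ is independent of $Y$ with density proportional to $e^{-U}$. By (5) and (9),
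$$I:=\mathbf E_P\big[(s_1+U'(X_1-\tilde g(Y)))^2\big]=\delta^{-2}\,\mathbf E_P[\mathcal E(\delta\mathbf X)^2]$$
is at most $C\delta^{2D}=C\delta^{2^d}$ in (a), and at most $Ce^{-c/\delta^2}$ in (b).

We use two standard inequalities. If $\pi\propto e^{-U}$ with $U''\ge1/L$, then every smooth positive density $\mu$ with finite variance satisfies
$$\mathrm{KL}(\mu\|\pi)\le\frac L2\int\big((\log\mu)'+U'\big)^2\mu,\qquad \mathcal W_2(\mu,\pi)^2\le2L\,\mathrm{KL}(\mu\|\pi),$$
where $\mathcal W_2$ is the Wasserstein distance (Bakry and Émery, 1985; Otto and Villani, 2000).

Apply them to the law of $X_1-\tilde g(Y)$ given $Y$ under $P$, and average over $Y$. The first gives $\mathrm{KL}(P\|Q)\le LI/2$. Since $\mathcal W_2$ bounds the difference of means, the second gives
$$\big\|\mathbf E_P[X_1\mid Y]-\tilde g(Y)-\mathbf EZ\big\|_2\le L\sqrt I .$$
As $U'$ is $L$-Lipschitz,
$$\sqrt{\Delta_1}\le\|s_1+U'(R_1+\mathbf EZ)\|_2\le(1+L^2)\sqrt I .$$
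This proves both quantitative claims.

**The variable $X_d$ is not an additive leaf under $Q$.** The density $q$ of $Q$ satisfies
$$\partial_x\partial_{y_m}\log q=U''(x-\tilde g(y))\,\partial_{y_m}\tilde g(y).$$
On the plane $y_{<m}=0$, this is nonzero exactly on $\mathbb R\times O$, for a nonempty bounded set $O$.

Suppose $X_d$ were an additive leaf. Its regression function $f$ and its noise log-density $h$ would be smooth, since $q$ is positive and all its derivatives have Gaussian decay. On the same plane, the mixed derivative would equal $-f'(x)h''(y_m-f(x))$. For every $x$ we would then have
$$f'(x)\ne0\qquad\text{and}\qquad O=f(x)+\{h''\ne0\}.$$
A nonempty bounded set is invariant under no nonzero translation, so $f$ would be constant on that plane. This contradicts $f'\ne0$ and completes the proof of Theorem 1. $\blacksquare$

**Proof of Corollary 2.** By Theorem 4, $X_d$ is the only additive leaf under $P$. The event that the procedure returns $X_d$ thus has probability at least $2/3$ under $P^{\otimes n}$ and at most $1/3$ under $Q^{\otimes n}$. Pinsker's inequality gives $1/3\le\sqrt{n\,\omega(\epsilon)/2}$. $\blacksquare$
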